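# WHY THREE BITS? A FOUR-LEVEL STABILITY THRESHOLD FOR QUANTIZED MAX-VAR GCCA ON LOW-LEVERAGE VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`CuteMaxVar` computes MAX-VAR generalized canonical correlation analysis (GCCA) by exchanging stochastically rounded differences. In experiments, it keeps the unquantized speed with three bits per entry and diverges with two. This work proves that there is a threshold at this point, assuming exact local least-squares solves. If the views have small leverage scores, four quantization levels give exact convergence from a warm start, at essentially the unquantized rate, whatever the eigengap. For one component and tall isotropic views, a random start followed by polylogarithmically many unquantized iterations suffices. The two-bit version has only three levels. For one component and moderately tall isotropic views with a constant eigengap and a shared signal, we show that it is driven away from the optimum, even from a polynomially accurate start. Using the fourth, idle codeword restores stability at two bits.

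***Index Terms*—** Distributed GCCA, error feedback, stochastic rounding, leverage scores, stability.

## 1. INTRODUCTION

GCCA extracts a representation that is shared by several views of the same entities. Its MAX-VAR formulation [3] is an eigenproblem, which `AltMaxVar` [4] solves without moving the views off the nodes that hold them. Shrestha and Fu [1, 2] added error feedback and max-norm stochastic quantization [5, 6] in both directions. Their algorithm, `CuteMaxVar`, was observed to lose no speed at three bits per entry and to diverge at two.

Existing theory does not separate these two cases. The guarantee in [1], like general error feedback theory [8, 9], assumes a compressor that contracts the Frobenius norm. For messages with $d$ entries, this quantizer needs about $\frac12\log_2 d$ bits to do so. Coarser quantizers are usually handled by damping the updates [7]. Analyses that preserve the unquantized rate with a scalar quantizer also use $\Omega(\log d)$ bits [10, 11]. For convex problems, this can be avoided with vector quantizers or random embeddings [11, 12]. For the leading eigenvector, the method in [13] uses a number of bits per coordinate that is logarithmic in the inverse eigengap.

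We ask how many levels the plain, undamped quantizer needs. For local stability on views with small leverage scores, the answer is four. To our knowledge, this is the first rate-preserving guarantee for this scheme at a fixed bit width, and the first proof that its ternary version is unstable. We borrow three known ideas: projection removes most quantization noise [14], stochastic rounding errors form martingales [15], and the randomly started power method obeys gap-free bounds [16]. The instability has a different source, which we call a *ratchet*: with three levels, fluctuations of the signal accumulate in the quantizer's range.

## 2. PROBLEM STATEMENT

Node $i\in[I]$, where $I\ge2$, holds a view $X_i\in\mathbb R^{J\times N_i}$ of rank $N_i\ge K$. MAX-VAR GCCA is the problem

$$\min_{G^\top G=\mathrm{Id},\ \{Q_i\}}\ \sum_{i=1}^I\tfrac12\|X_iQ_i-G\|_F^2,\qquad G\in\mathbb R^{J\times K}.\tag{1}$$

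Let $P_i$ be the orthogonal projector onto the range of $X_i$. Let $P=\sum_iP_i$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, so that $1\le\lambda_K\le\lambda_1\le I$. Define

$$\rho=\frac{\lambda_{K+1}}{\lambda_K},\qquad\gamma=1-\rho,\qquad\kappa=\frac I{\lambda_K},\qquad\mu=\max_{i,j}P_i(j,j).$$

We assume $\gamma>0$. Every optimal $G^\star$ then spans the top eigenspace. With $\Pi^\perp=\mathrm{Id}-G^\star G^{\star\top}$, the error measure of [1] is $\operatorname{dist}(G)=\|\Pi^\perp G\|_2$. When $K=1$, we write $u$ for $G^\star$.

The quantity $\mu$ is the largest *leverage score*. The views are *isotropic* if their joint law is unchanged when all of them are multiplied on the left by one orthogonal matrix. The Gaussian model in [1] is isotropic. For such views, $\mu=O((\max_iN_i+\log (IJ))/J)$ with high probability, so tall views have small leverage.

## 3. PROPOSED ANALYSIS

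### 3.1. CuteMaxVar's Framework in [1]

Let $\operatorname{polar}(Y)=Y(Y^\top Y)^{-1/2}$. The algorithm starts from $\widehat M_i^{(0)}=X_iQ_i^{(0)}$ and $\widehat G^{(0)}=G^{(0)}=\operatorname{polar}(\sum_i\widehat M_i^{(0)})$. With exact local solves, round $r$ is

$$\begin{aligned}
\Delta_i^{(r)}&=P_i\widehat G^{(r)}-\widehat M_i^{(r)},&\widehat M_i^{(r+1)}&=\widehat M_i^{(r)}+\mathcal C(\Delta_i^{(r)}),\\
Y^{(r+1)}&=\textstyle\sum_{i=1}^I\widehat M_i^{(r+1)},&G^{(r+1)}&=\operatorname{polar}(Y^{(r+1)}),\\
\Delta_0^{(r)}&=G^{(r+1)}-\widehat G^{(r)},&\widehat G^{(r+1)}&=\widehat G^{(r)}+\mathcal C(\Delta_0^{(r)}).
\end{aligned}$$

Index $0$ denotes the downlink. Put $E_i^{(r)}=\mathcal C(\Delta_i^{(r)})-\Delta_i^{(r)}$, $E_0^{(-1)}=0$ and $D^{(r)}=G^{(r+1)}-G^{(r)}$. Then, for $i\ge1$,

$$G^{(r+1)}=\operatorname{polar}(PG^{(r)}+W^{(r)}),\qquad W^{(r)}=PE_0^{(r-1)}+\textstyle\sum_{i\ge1}E_i^{(r)},\tag{2}$$

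$$\Delta_i^{(r+1)}=P_i\big(D^{(r)}+E_0^{(r)}-E_0^{(r-1)}\big)-E_i^{(r)},\qquad\Delta_0^{(r)}=D^{(r)}-E_0^{(r-1)}.\tag{3}$$

### 3.2. Choice of Compressor

The compressor computes the *step* $h=\|\Delta\|_{\max}/S$, which we assume is sent exactly. Each entry is rounded, independently and without bias, to a neighboring point of the grid $\{-S,-S+1,\dots,S\}h$. Given the past, $E_i^{(r)}$ therefore has independent centered entries bounded by its step $h_i^{(r)}$.

A sign bit and $q-1$ magnitude bits give $S=2^{q-1}-1$. Three bits thus give seven levels, whereas two bits give only three. We also allow $S=3/2$, the classical midrise grid $\{\pm\frac13,\pm1\}\|\Delta\|_{\max}$, which uses all four two-bit codewords.

### 3.3. Convergence Analysis: Four or More Levels

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds. Assume $S\ge3/2$ and*

$$\kappa^4\mu\log^2J\le c.\tag{4}$$

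*Let $n=IJ/\gamma$ and $\omega\in(0,1)$. Suppose that $\varepsilon_0=\sum_i\|X_iQ_i^{(0)}-P_iG^\star\|_F\le\omega n^{-C}$ for some optimal $G^\star$. Then, with probability at least $1-\omega$, $G^{(r)}$ converges to an optimal solution, and for all $r$,*

$$\operatorname{dist}(G^{(r)})\le\frac{n^C\varepsilon_0}{\omega}\exp\Big(-\frac r{\gamma^{-1}+4}\Big).$$

The unquantized rate $\rho^r$ takes at least $\gamma^{-1}-1$ rounds to reduce the error by a factor $e$. Asymptotically, quantization adds at most five rounds to this count. Condition (4) does not involve the eigengap.

Reaching the warm start of Theorem 1 may take order $\gamma^{-1}\log n$ unquantized rounds. For one component, a much shorter warm-up is enough when the gap is small.

**Theorem 2** *Fix $I$, and let $K=1$ and $S\ge3/2$. Let the views be isotropic, and condition on the spectrum of $P$. For $\epsilon\in(0,1)$, put $\ell=\log(J/(\gamma\epsilon))$, and assume $N_i\le J/\ell^{24}$ for all $i$. Start from a uniformly random unit vector $G^{(0)}$, and quantize from round $r_0=\lceil\ell^{16}\rceil$ onward. Then, with probability $1-o(1)$ as $J\to\infty$,*

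$$\operatorname{dist}(G^{(r)})\le\sqrt J\,\max\{\rho,4/5\}^r\qquad\text{for all }r\le R=\lceil10\ell/\gamma\rceil.$$

*In particular, $\operatorname{dist}(G^{(R)})\le\epsilon$.*

The exponents 16 and 24 are not optimized. Both theorems rest on (3). A rounding error returns directly in the next message, where it contributes at most a fraction $1/S$ of the old step to the new one. Every other feedback cycle passes through some $P_i$, which averages the error out.

### 3.4. Instability Analysis: Three Levels

**Theorem 3** *Fix $I$, $\gamma_0\in(0,1/2]$ and $a\ge1$. Let $K=1$ and $S=1$. Let the views be isotropic, with $N_i=N$ and*

$$J^{1-1/(100I)}\le N\le J/\log^4J.$$

*Assume that, with probability $1-o(1)$, $\gamma\ge\gamma_0$ and $\|P_iu\|\ge1/2$ for all $i$. Initialize with $X_iQ_i^{(0)}=(1-J^{-a})P_iu$, so that $G^{(0)}=u$ is exactly optimal. Then, with probability $1-o(1)$ as $J\to\infty$,*

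$$\operatorname{dist}(G^{(r)})\ge(N/J)^8\qquad\text{for some }r\le\lceil(J/N)\log J\rceil.$$

For $N=\lfloor J/\log^4J\rfloor$, an inverse-polynomial perturbation thus grows to inverse-polylogarithmic size. The theorem does not describe the iterates after this escape.

For large $a$, Theorem 1 applies to the same views and the same initialization. Four is therefore the least number of levels that guarantees local stability under (4).

The mechanism is as follows. Say that a link *fires* at an entry when it sends a nonzero symbol there. A small entry occasionally fires, which leaves an error of almost one full step. With $S=1$, that is the entire range of the quantizer. If the signal at that entry then moves in the opposite direction, the range grows. The proof shows that enough small entries survive for this to keep happening.

## 4. RELATION TO NUMERICAL RESULTS

Theorem 3 covers the Gaussian model of [1] with one latent factor $z$, a fixed noise level, and $N$ in the stated range. After a rotation of its columns, each view consists of a vector at angle $o(1)$ from $z$ and $N-1$ independent Gaussian vectors. Since $N=o(J)$, we get $\lambda_1\to I$, $\lambda_2\to1$ and $\|P_iu\|\to1$.

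At high accuracy and with a small gap, Theorem 1 predicts that three bits save a fraction $1-3/32=0.90625$ of 32-bit communication. The value reported in [1] is $0.9062$. Our theorems do not certify that particular experiment, which has $J=500$, $K=5$ and inexact local solves. We report no new experiments.

## 5. CONCLUSION

With exact local solves on low-leverage views, `CuteMaxVar` is locally stable with four levels and can be unstable with three. The two-bit instability proved here disappears when the idle codeword is used. Theorems 2 and 3 for $K>1$, and Theorem 3 for much smaller $N$, remain open.

## APPENDIX A. PROOF OF THEOREM 1

Write $|\cdot|_p$ for the $L^p$ norm of a random variable. For a random matrix, it means the $L^p$ norm of its Frobenius norm. Martingale differences satisfy [17]

$$\big|\textstyle\sum_kx_k\big|_p^2\le(p-1)\sum_k|x_k|_p^2,\qquad p\ge2.\tag{5}$$

Take $p=2+\log(JK)$. A maximum over $JK$ entries then costs at most a factor $e$ in $L^p$.

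**Linearization.** Let $\Lambda=G^{\star\top}PG^\star$. The derivative of the polar map at $PG^\star=G^\star\Lambda$ is

$$\mathcal L(W)=\Pi^\perp W\Lambda^{-1}+G^\star\Omega,\qquad\Lambda\Omega+\Omega\Lambda=G^{\star\top}W-W^\top G^\star.$$

Diagonalizing $\Lambda$ shows that $\mathcal L$ is self-adjoint, that $\|\mathcal L\|\le1/\lambda_K$, and that $\|\Lambda\Omega\|_F\le2\|G^{\star\top}W\|_F$. The map $\mathcal N(Z)=P\Pi^\perp Z\Lambda^{-1}$ is self-adjoint, with spectrum in $[0,\rho]$.

Put $Z^{(r)}=\Pi^\perp G^{(r)}$, and define the remainder $F^{(r)}$ by

$$D^{(r)}=(\mathcal N-1)Z^{(r)}+\mathcal LW^{(r)}+F^{(r)},\qquad Z^{(r+1)}=Z^{(r)}+\Pi^\perp D^{(r)}.\tag{6}$$

Let $\eta$ be a sufficiently small inverse power of $n$. If $\|G^{(r)}-G^\star\|_F\le\eta$ and $\|W^{(r)}\|_F\le\eta$, then

$$\|F^{(r)}\|_F\le\zeta\big(\|Z^{(r)}\|_F+\|W^{(r)}\|_F\big),\qquad\zeta=n^{O(1)}\eta.\tag{7}$$

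To see this, let $\bar G=G^\star\operatorname{polar}(G^{\star\top}G^{(r)})$. It satisfies $\operatorname{polar}(P\bar G)=\bar G$ and $\|G^{(r)}-\bar G-Z^{(r)}\|_F\le\|Z^{(r)}\|_F^2$. Expand (2) around $P\bar G$. Along the segment used, the derivative of the polar map is within $n^{O(1)}\eta$ of $\mathcal L$. This gives (7).

From the first round at which either smallness condition fails, set $F^{(r)}=0$. Continue the process using (3), (6), the definition of $W^{(r)}$, and the quantizer. This auxiliary process always satisfies (7). We analyze it, and then show that the switch is unlikely to occur.

Solving (6) gives

$$D^{(r)}=\sum_{s\le r}\mathcal K_{r-s}W^{(s)}+B^{(r)},\tag{8}$$

where $\mathcal K_0=\mathcal L$, $\mathcal K_t=(\mathcal N-1)\mathcal N^{t-1}\Pi^\perp\mathcal L$ for $t\ge1$, and

$$\|B^{(r)}\|_F\le\rho^r\|Z^{(0)}\|_F+\|F^{(r)}\|_F+\sum_{s<r}\rho^{r-1-s}\|F^{(s)}\|_F.$$

**The kernel.** Each $\mathcal K_t$ is self-adjoint with norm at most $k_t/\lambda_K$. Here $k_0=1$ and $k_t=\max_{0\le x\le\rho}(1-x)x^{t-1}$.

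Let $\theta=1-(\gamma^{-1}+3)^{-1}$. Then $\theta\ge3/4$ and $\theta-\rho\ge3\gamma^2/4$. For $1\le t\le1/\gamma$, we have $k_t\le1/t$ and $\theta^{-t}\le e$. For larger $t$, we have $k_t=\gamma\rho^{t-1}$. Hence

$$\textstyle\sum_tk_t^2\theta^{-2t}\le C.\tag{9}$$

Next, $\|P_ie_j\|\le\sqrt\mu$, $\|Pe_j\|\le I\sqrt\mu$ and $\|G^{\star\top}e_j\|\le\kappa\sqrt\mu$. Left multiplication by $P$ commutes with $\mathcal K_t$ for $t\ge1$. Using the bound on $\Lambda\Omega$ for $t=0$, we obtain

$$\|P\mathcal K_t(e_je_l^\top)\|_F\le3\kappa\sqrt\mu\,k_t\qquad(t\ge0).\tag{10}$$

**Closing the loop.** For a finite horizon $R$, let

$$\alpha=\max_{r\le R}\ \theta^{-r}\max\big\{\mu^{1/4}|h_0^{(r)}|_p,\ |h_1^{(r)}|_p,\dots,|h_I^{(r)}|_p\big\}<\infty.$$

Since $\mu\ge1/J$, we have $|W^{(r)}|_p\le n^{O(1)}\alpha\theta^r$. Also, $\|G^{(0)}-G^\star\|_F$ and the first uplink steps are at most $n^{O(1)}\varepsilon_0$. If $\zeta\le(\theta-\rho)/2$, then (6) and (7) give

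$$|Z^{(r)}|_p\le n^{O(1)}(\varepsilon_0+\alpha)\theta^r,\qquad|B^{(r)}|_p\le n^{O(1)}(\varepsilon_0+\zeta\alpha)\theta^r.$$

Reveal the rounding errors one entry at a time, in chronological order. Each entry of the sum in (8) is then a martingale with deterministic coefficients. By (5), (9) and (10), its $L^p$ norm is at most $C\kappa\sqrt p\,\alpha\theta^r$.

After multiplication by $P_i$, the test matrix $e_je_l^\top$ is replaced by one of norm at most $\sqrt\mu$. The bound becomes $C\kappa\sqrt p\,\mu^{1/4}\alpha\theta^r$. The same bound holds for the entries of $P_i(E_0^{(r)}-E_0^{(r-1)})$.

Insert these estimates in (3), and bound the last term of each identity by the corresponding step. This yields

$$\alpha\le\Big(\frac1{S\theta}+C\kappa\mu^{1/4}\sqrt p+n^{O(1)}\zeta\Big)\alpha+n^{O(1)}\varepsilon_0.$$

We have $1/(S\theta)\le8/9$. By (4) and the choice of $\eta$, the bracket is at most $0.95$. Thus $\alpha\le n^{O(1)}\varepsilon_0$, uniformly in $R$.

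Let $\theta_1=\exp(-1/(\gamma^{-1}+4))$, which is at least $\theta+\gamma^2/20$. By Markov's inequality, with probability at least $1-\omega$,

$$\sum_r\theta_1^{-r}\big(\|Z^{(r)}\|_F+\|D^{(r)}\|_F+\|W^{(r)}\|_F\big)\le n^{O(1)}\varepsilon_0/\omega\le\eta/2.$$

On this event the switch never occurs, the iterates converge, and the stated bound holds. ∎

## APPENDIX B. PROOF OF THEOREM 2

Constants may depend on $I$. Let $A=P/\lambda_1$, and let $m\le IJ/\ell^{24}$ be its rank. Functions of $A$ are taken to vanish on its kernel, so $A^0$ is the projector onto its range.

Put $\theta=\max\{\rho,4/5\}$ and $\tau_t=\|A^t\|_F$. Define $\tau'_t$ in the same way, with the top eigenvalue $1$ replaced by $\theta$. Let $\psi_t=\tau'_t/((t+1)\tau_t)$.

**Spectral estimates.** Chebyshev's sum inequality gives

$$\tau_s\tau_t\le\sqrt m\,\tau_{s+t},\qquad\tau'_s\tau'_t\le\sqrt m\,\tau'_{s+t}.\tag{11}$$

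By log-convexity, $\tau'_{t+1}/\tau'_t\ge\theta m^{-1/(2t)}$ and $\tau_{t+1}/\tau_t\ge m^{-1/(2t)}$. So for $t\ge r_0-1$, each of $\tau_t,\tau'_t,\psi_t$ retains at least $3/4$ of its value in one step. Also $\psi_t\le\ell^{-16}$ for these $t$.

For $t\le R$, we have

$$\|(A-1)A^t\|_F\le C\ell\tau'_t/(t+1).\tag{12}$$

Indeed, eigenvalues within $C'\ell/(t+1)$ of $1$ contribute at most $C'\ell\tau'_t/(t+1)$. The others contribute at most $\sqrt m\,e^{-C'\ell/2}$. For large $C'$, this is below $\tau'_t/(t+1)\ge\theta^t/(t+1)\ge e^{-O(\ell)}$.

**Probabilistic estimates.** Write $G^{(0)}=g/\|g\|$, with $g$ standard Gaussian. Define

$$\|x\|_\star=\sqrt J\max\{\|x\|_\infty,\|P_1x\|_\infty,\dots,\|P_Ix\|_\infty\}\ge\|x\|.$$

Choose an orthonormal eigenbasis $(u_k)$ of $P$ uniformly at random, in order of decreasing eigenvalue. Each $u_k$ and each $P_iu_k$ has a rotation-invariant law. Thus $\max_k\|u_k\|_\star\le C\sqrt\ell$ with probability $1-o(1)$. On this event, every row of $f(A)$ and of $P_if(A)$ has norm at most $C\sqrt{\ell/J}\,\|f(A)\|_F$.

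Gaussian and Hoeffding tail bounds now give

$$\|f(A)g\|_\star\le C\ell\|f(A)\|_F,\qquad\|f(A)E_i^{(s)}\|_\star\le C\ell\|f(A)\|_F\,h_i^{(s)}.\tag{13}$$

With probability $1-o(1)$, these hold for all $i$, all $s,t\le R+1$, and all $f(A)\in\{A^t,(A-1)A^t,\Pi^\perp A^t\}$. The union bound is over $e^{O(\ell)}$ events.

We also have $\Pr(\chi_k^2\le k/\ell^2)\le(e/\ell^2)^{k/2}$. Hence, with probability $1-O(1/\ell)$, every partial sum $\sum_{l\le k}(u_l^\top g)^2$ is at least $k/\ell^2$. Summation by parts then gives $\|A^tg\|\ge\tau_t/\ell$ for all $t$.

**Induction.** Define $z_0=g$ and $z_{r+1}=Az_r+\|z_r\|W^{(r)}/\lambda_1$. By (2), $G^{(r)}=z_r/\|z_r\|$. The in-range part $y_r=A^0z_r$ satisfies

$$y_r=A^rg+\lambda_1^{-1}\sum_{s<r}\|z_s\|A^{r-1-s}W^{(s)}.\tag{14}$$

Set all steps to zero before round $r_0$. We prove by induction that, for $s\ge r_0$,

$$\sqrt J\,h_i^{(s)}\le\ell^6\psi_s\ \ (i\ge1),\qquad\sqrt J\,h_0^{(s-1)}\le\ell^7\psi_s,\qquad\|z_s\|\le C\ell\tau_s.\tag{15}$$

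Let $r\ge r_0-1$, and assume (15) for $r_0\le s\le r$. Put $\eta=\ell^7\sqrt{m/J}\le C\ell^{-5}$. Apply (11)–(13) to each term of (14), using

$$\sum_{s\le r}\frac1{s+1}\le C\ell,\qquad\sum_{s<r}\frac1{(s+1)(r-s)}\le\frac{C\ell}{r+1}.$$

For $t\in\{r,r+1\}$, this gives

$$\|y_t-A^tg\|_\star\le C\ell^3\eta\tau_t,\qquad\|\Pi^\perp y_t\|\le C(\ell+\ell^3\eta)\tau'_t,$$

$$\|y_{r+1}-y_r\|_\star\le C(\ell^2+\ell^4\eta)\frac{\tau'_r}{r+1}.$$

In particular, $\tau_t/(2\ell)\le\|y_t\|\le\|y_t\|_\star\le C\ell\tau_t$.

The out-of-range part is

$$z_t-y_t=\lambda_1^{-1}\|z_{t-1}\|(\mathrm{Id}-A^0)\textstyle\sum_{i\ge1}E_i^{(t-1)}.$$

It is orthogonal to $y_t$, and its norm is at most $C\ell^8\psi_r\|y_t\|$. Therefore

$$\|z_t\|/\|y_t\|=1+O(\ell^{16}\psi_r^2)=1+O(\psi_r).$$

This is where the warm-up is needed. It proves the last bound in (15) for $s=r+1$. It also shows that $\|z_{t}\|/\|z_{t-1}\|=1+o(1)$ in every quantized round.

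Normalizing $y_r$ and $y_{r+1}$ now gives

$$\|A^0D^{(r)}\|_\star\le C\Big(\frac{\|y_{r+1}-y_r\|_\star}{\|y_r\|}+\psi_r\Big)\frac{\|y_r\|_\star}{\|y_r\|}\le C\ell^5\psi_r.$$

Adding the out-of-range parts, which are bounded by (13) and (15), gives $\sqrt J\|D^{(r)}\|_\infty\le C\ell^6\psi_r$. Apply (3), first to the downlink and then to the uplinks, with (13) for the terms $P_iE_0$. We get

$$S\sqrt J\,h_0^{(r)}\le(\ell^7+C\ell^6)\psi_r,\qquad S\sqrt J\,h_i^{(r+1)}\le(\ell^6+C\ell^5)\psi_r.$$

Since $\psi_r/S\le\frac89\psi_{r+1}$, the induction closes.

Finally, the bounds on $\Pi^\perp y_r$ and $z_r-y_r$ give

$$\operatorname{dist}(G^{(r)})\le C\ell^2\tau'_r/\tau_r\le C\ell^2\sqrt m\,\theta^r\le\sqrt J\,\theta^r.$$

For $1\le r\le r_0$, the same bound follows directly from (13), and $r=0$ is trivial. ∎

## APPENDIX C. PROOF OF THEOREM 3

Put $\beta=N/J$, $\ell=\log J$, $R=\lceil\ell/\beta\rceil$, $B=\sqrt\ell/10$ and $\delta=J^{-a}$. Then $J^{-0.005}\le\beta\le\ell^{-4}$. Choose the sign of $u$ at random.

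Let $A_\perp=P/\lambda_1-uu^\top$, with $A_\perp^0=\mathrm{Id}$. In this appendix, $\rho$ denotes the bound $1-\gamma_0$ on $\|A_\perp\|$. Let $P_i^\circ$ be $P_i$ with its diagonal set to zero. Write $\operatorname{rms}_T(x)$ for the root mean square of $x$ over $T\subseteq[J]$. Constants may depend on $I,\gamma_0,a$.

We use two concentration inequalities.

- A function on $SO(J)$ that is 1-Lipschitz in the Frobenius norm deviates from its Haar mean by $s$ with probability at most $2e^{-cJs^2}$ [19].
- A convex 1-Lipschitz function of independent variables bounded by $b$ deviates from its mean by $sb$ with probability at most $Ce^{-cs^2}$ [18].

### C.1. How a Projector Spreads Noise

**Lemma 1** *With probability $1-o(1)$, the following hold for all $i$, all $t\le R$, and all $T,T'\subseteq[J]$.*

*(a) $P_i(j,j)\le2\beta$ for all $j$, $\|P_i^\circ\|_{\max}\le J^{-0.4}$, and $\|P_iu\|_\infty\le C\sqrt{\ell/J}$.*

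*(b) $\|P_i^\circ(T,T')\|_F^2=\beta(1-\beta)|T||T'|/J+O(\sqrt J)$.*

*(c) $\|(P_iA_\perp^t)(T,T')\|_F^2\le C\rho^{2t}\big(\beta|T||T'|/J+\beta^2|T|+1\big)$.*

*Proof.* Apply an independent Haar rotation to the views, and condition on the unrotated views. Part (a) follows from concentration of the individual entries.

The unsquared norms in (b) and (c) have Lipschitz constants $2$ and $2\rho^t$. A union bound over the $4^J$ pairs of sets, and over $i$ and $t$, puts them within $O(1)$ and $O(\rho^t)$ of their $L^2$ norms.

It remains to compute second moments. For $j\ne l$, we have $\mathbb EP_i(j,l)^2=N(J-N)/(J(J-1)(J+2))$. The matrix $M=P_iA_\perp^t$ has rank at most $N$ and norm at most $\rho^t$. Hence $\mathbb EM(j,l)^2\le2\beta\rho^{2t}/J$ and $\mathbb EM(j,j)^2\le3\beta^2\rho^{2t}$. ∎

**Lemma 2** *Fix views satisfying Lemma 1. Let $(\xi_j,y_j)_{j\in[J]}$ be independent pairs with $\mathbb E\xi_j=0$ and $|\xi_j|\le b$. Put $\sigma^2=\beta(1-\beta)\mathbb E\|\xi\|^2/J$. Each of the following holds with probability $1-O(J^{-0.1})$.*

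*(a) For a fixed $T$ with $|T|\ge\sqrt J$, and for all $i$ and $t\le R$,*

$$\operatorname{rms}_T(P_iA_\perp^t\xi)\le C\rho^t(\sigma+\beta b),\qquad\|P_iA_\perp^t\xi\|_\infty\le\ell\sqrt\beta\,\rho^tb,$$

$$|u^\top\xi|\le\ell b,\qquad\operatorname{rms}_{[J]}(\xi)\le2\sigma/\sqrt\beta+\ell b/\sqrt J.$$

*(b) Let $\phi_j(y,x)\in[0,1]$ be fixed functions with $|\partial_x^k\phi_j|\le(J^{0.02}/b)^k$ for $k\le3$. With $Z$ an independent standard Gaussian,*

$$\Big|\sum_j\phi_j\big(y_j,(P_i^\circ\xi)_j\big)-\sum_j\mathbb E\phi_j(y_j,\sigma Z)\Big|\le J^{0.9}.$$

*Proof.* Normalize $b=1$, and write the vector of variances as an integral of indicators of its level sets. Lemma 1(c) then bounds the second moment of $\operatorname{rms}_T(P_iA_\perp^t\xi)$. Convex concentration gives both rms bounds in (a). Hoeffding's inequality gives the other two.

For (b), let $V$ be the covariance matrix of $P_i^\circ\xi$. Apply Lemma 1(b) to the same level sets, taking $T$ to be the rows where $V_{jj}-\sigma^2$ has a given sign. This gives $\sum_j|V_{jj}-\sigma^2|=O(\sqrt J)$. Since $\|V\|\le1$, we also have $\sum_{j,l}|V_{jl}|\le J^{3/2}$.

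For $j\ne l$, condition on the pairs with indices $j$ and $l$. They contribute at most $J^{-0.4}$ to entries $j$ and $l$ of $P_i^\circ\xi$. Replace the remaining variables by Gaussians one at a time (Lindeberg's method), and then interpolate the covariance to $\sigma^2\mathrm{Id}$. This shows that $\mathbb E[\phi_j\phi_l]$ differs from $\mathbb E\phi_j(y_j,\sigma Z)\,\mathbb E\phi_l(y_l,\sigma Z)$ by at most

$$CJ^{0.06}\big(J^{-0.4}+|V_{jj}-\sigma^2|+|V_{ll}-\sigma^2|+|V_{jl}|\big).$$

First moments are treated in the same way. The difference in (b) therefore has second moment $O(J^{1.66})$, and Chebyshev's inequality finishes the proof. ∎

### C.2. The Induction

Write $\hat h_r$ for the largest uplink step in round $r$, and let $\bar h_r=\max\{\hat h_r,h_0^{(r)}\}$. The noise injected in round $r$ is

$$\xi^{(r)}=\lambda_1^{-1}\textstyle\sum_{i\ge1}E_i^{(r)}+E_0^{(r)}.$$

We apply Lemma 2 separately to its uplink and downlink parts, each conditionally on everything before it. Call the two values of $\sigma$ so obtained $\sigma_{\rm up}$ and $\sigma_{\rm dn}$, and put $w_r=\sigma_{\rm up}+\sigma_{\rm dn}$. Set $\bar h_{-1}=\hat h_0$, $w_{-1}=\beta\hat h_0$, and

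$$H_r=\sum_{s=-1}^{r-1}w_s,\qquad\tilde w_r=\sum_{s=-1}^r\rho^{(r-s)/2}w_s\le H_{r+1}.$$

We will choose a set $\mathcal S_0$ of rows on which $|\Delta_i^{(0)}(j)|\le Cw_{-1}$ for every node $i$. Let $\mathcal S_r$ consist of the rows of $\mathcal S_0$ at which no link has fired before round $r$.

We maintain the following for every node $i$, up to and including the first round $r$ with $\sqrt J\,\bar h_r\ge\beta^6$.

- **(H1)** $w_{r-1}\ge c_1\beta\bar h_{r-1}$ and $\hat h_r\le2\bar h_{r-1}$.
- **(H2)** $h_i^{(r)}\ge BH_r/2$, and $h_i^{(r)}\ge0.9h_i^{(s)}$ for all $0\le s\le r$.
- **(H3)** At least $c_2J$ entries of $\Delta_i^{(r)}$ are at distance at least $w_{r-1}$ from its grid.
- **(H4)** $|\mathcal S_r|\ge J^{0.98}$, and at least $c_3|\mathcal S_r|$ of its rows satisfy $|\Delta_i^{(r)}(j)|\ge w_{r-1}$.

The constant $c_2$ is absolute. Then $c_1$ is chosen, and then $c_3$. Each round uses $O(1)$ events of conditional failure probability $O(J^{-0.1})$, so the total failure probability is $o(1)$. Note that (H1) and (H2) imply $w_{-1}\le Cw_s$ throughout.

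**Start.** The matrix $F=\delta[P_1u,\dots,P_Iu]$ of first messages has a rotation-invariant law. It can therefore be realized as $\Gamma(\Gamma^\top\Gamma)^{-1/2}(F^\top F)^{1/2}$, where $\Gamma$ is a standard Gaussian $J\times I$ matrix independent of $F^\top F$.

Since $\Gamma^\top\Gamma/J\to\mathrm{Id}$, typical entries of each column have size $\delta/\sqrt J$, while $h_i^{(0)}\asymp\delta\sqrt{\ell/J}$. Take $\mathcal S_0=\{j:\|\Gamma(j,:)\|\le C\beta\sqrt\ell\}$, with $C$ large. It has at least $c\beta^IJ\ge cJ^{0.99}$ rows. For each $i$, a constant fraction of them satisfy $|\Delta_i^{(0)}(j)|\ge w_{-1}$. Thus (H1)–(H4) hold at $r=0$.

**Step 1: Linearization.** Let $h^*$ be the largest step used before the downlink of round $r$. Then $\sqrt Jh^*\le2\beta^6$. By (H2) and (17) for earlier rounds, $h^*\le CR\hat h_r$. With $\nu_s=\|Y^{(s+1)}\|$, we have exactly

$$\Pi^\perp\widehat G^{(s+1)}=\frac{\lambda_1}{\nu_s}\Big(A_\perp\widehat G^{(s)}+\lambda_1^{-1}\Pi^\perp\sum_{i\ge1}E_i^{(s)}\Big)+\Pi^\perp E_0^{(s)}.$$

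By induction on $s$, the prefactor is $1+o(1)$, and the components of the iterates orthogonal to $u$ have norm $O(\sqrt Jh^*)$. These components change norms only at second order. The rounding errors along $u$ are $O(\ell h^*)$, by Lemma 2(a). Thus, for $s\le r$,

$$|u^\top\widehat G^{(s)}-1|+|\nu_s/\lambda_1-1|\le C(Jh^{*2}+\ell h^*)\le C\beta^6\sqrt Jh^*.$$

Also, $\|Y^{(r+1)}\|_\infty\le\|Y^{(0)}\|_\infty+CRh^*\le C\sqrt{\ell/J}$, where $Y^{(0)}=(1-\delta)\lambda_1u$. Consequently,

$$\|G^{(r+1)}-Y^{(r+1)}/\lambda_1\|_\infty\le\beta^2\hat h_r.\tag{16}$$

Each entry of $Y$ changes by at most $I\hat h_r$ in round $r$. By (3) and (H1), with $h_0^{(-1)}=0$,

$$h_0^{(r)}\le h_0^{(r-1)}+3I\hat h_r,\qquad\bar h_r\le7I\bar h_{r-1}.\tag{17}$$

Put $m_i^{(r)}=P_i(\widehat G^{(r)}-u)$. Unroll the recursion above, and apply the max-norm bounds of Lemmas 1(a) and 2(a) to the errors. Up to an entrywise error of $\beta^2\hat h_r$,

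$$m_i^{(r+1)}=P_i\xi^{(r)}+k_i^{(r)},\qquad k_i^{(r)}=\sum_{s=0}^{r-1}P_iA_\perp^{r-s}\xi^{(s)}.\tag{18}$$

The vector $k_i^{(r)}$ is determined before round $r$.

**Step 2: The noise keeps up with the steps.** An entry at distance $d$ from a grid of step $h$ has rounding variance $d(h-d)\ge dh/2$. By (H3), $\sigma_{\rm up}^2\ge c\beta\hat h_rw_{r-1}$.

Suppose that $h_0^{(r)}\ge4\hat h_r$. Fix candidate values $t\in[0.9,2I]$ for $\nu_r$ and $g\in[3\hat h_r,7I\bar h_{r-1}]$ for $h_0^{(r)}$. Consider a row counted in (H3) for node 1.

Given the other nodes' roundings, $Y^{(r+1)}(j)/t-\widehat G^{(r)}(j)$ takes two values, which are $h_1^{(r)}/t\le g/2$ apart. Each has probability at least $w_{r-1}/h_1^{(r)}$. Its expected distance from $g\mathbb Z$ is therefore at least $w_{r-1}/t$.

These distances are independent across rows and bounded by $Cw_{r-1}/\beta$. Hoeffding's inequality, applied on a polynomial-size net of pairs $(t,g)$, gives $\sigma_{\rm dn}^2\ge c\beta h_0^{(r)}w_{r-1}$.

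Whether or not $h_0^{(r)}\ge4\hat h_r$, we conclude that $w_r^2\ge c'\beta\bar h_rw_{r-1}$. Here $c'$ depends only on $I$ and $c_2$. Take $c_1\le\min\{1,c'/(7I)\}$. Then (H1), (H2) and (17) give

$$w_r\ge c_1\beta\bar h_r,\qquad\sigma_{\rm up}\ge c\beta^{3/2}\bar h_r.\tag{19}$$

By (19) and Lemma 2(a), separating the diagonal of $P_i$ in (18) gives

$$m_i^{(r+1)}=P_i^\circ\xi^{(r)}+k_i^{(r)}+e_i,\qquad\|e_i\|_\infty\le Cw_r,\quad\operatorname{rms}_{[J]}(e_i)=o(w_r).\tag{20}$$

**Step 3: Fluctuations with prescribed signs.** Let $T$ be a random set of rows with signs $s_j$. Assume that the membership and sign of row $j$ depend only on the past and on row $j$ of the current uplink roundings. Assume also that $\mathbb E|T|\ge J^{0.95}$ given the past.

Fix $x\in[0,B]$, and let $\Phi$ be the Gaussian distribution function. We claim that at least $\frac12\Phi(-x-2)^2\,\mathbb E|T|$ rows of $T$ satisfy

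$$s_j(P_i^\circ\xi^{(r)})_j\ge xw_r.\tag{21}$$

Apply Lemma 2(b) twice, with indicators smoothed over a width $\sigma_{\rm up}$. This width is allowed by (19). First, at least $\Phi(-x-2)\mathbb E|T|-J^{0.9}$ rows have a signed uplink contribution of at least $(x+1)\sigma_{\rm up}$. Now condition on the uplinks. A fraction $\Phi(-x)$ of these rows, less $J^{0.9}$, have a signed downlink contribution of at least $x\sigma_{\rm dn}-\sigma_{\rm up}$. Since $\Phi(-B-2)^2\ge J^{-0.02}$, the claim follows.

**Step 4: The ratchet.** On $\mathcal S_r$, we have $\Delta_i^{(r)}=\Delta_i^{(0)}+m_i^{(r)}$. In each round $s$, apply Lemma 2(a) with $T=[J]$ and with $T=\mathcal S_s$. By (25) for earlier rounds, $|\mathcal S_{s+1}|\ge\rho|\mathcal S_s|$. Hence

$$\operatorname{rms}_T(k_i^{(r)})+\operatorname{rms}_T(m_i^{(r)})\le C\tilde w_{r-1}\qquad\text{for }T=[J]\text{ and }T=\mathcal S_r.\tag{22}$$

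Fix a node $i$. By Markov's inequality, at least half of the rows counted in (H4) have $|k_i^{(r)}(j)|$ and all uplink message entries bounded by $C\tilde w_{r-1}$. By (H1) and (H2), node $i$ is the only node to fire at such a row with probability at least $c\beta$.

Let $T_i$ be the set of these rows where that happens, and put $s_j=-\operatorname{sgn}\Delta_i^{(r)}(j)$. On $T_i$,

$$\Delta_i^{(r+1)}(j)=s_jh_i^{(r)}+\Delta_i^{(0)}(j)+m_i^{(r+1)}(j).$$

Apply (21) with $x=B$, and use (20). Because $S=1$, the next step equals the largest entry of the next message in absolute value. Therefore

$$h_i^{(r+1)}\ge h_i^{(r)}+Bw_r-C\tilde w_r.\tag{23}$$

Since $B\to\infty$, summing (23) gives

$$h_i^{(r+1)}\ge h_i^{(s)}+\frac B2\sum_{t=s}^rw_t-C\tilde w_{s-1}.$$

We have $h_i^{(0)}\ge cw_{-1}/\beta$ and $\tilde w_{s-1}\le2h_i^{(s)}/B$. This proves (H2) for $r+1$.

Now take $i$ to be a node with the largest step. By (16), on $T_i$ we have $|\Delta_0^{(r)}(j)|\ge\hat h_r/(2I)$. Thus $h_0^{(r)}\ge\hat h_r/(2I)$, and the downlink fires at each such row with probability at least $c/R$. So it fires at one of them. At that row, (16) for the next round gives

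$$h_0^{(r+1)}\ge h_0^{(r)}-C\hat h_{r+1}.\tag{24}$$

By (H2) and (24) for earlier rounds, $\bar h_s\le C(r-s+1)\bar h_r$ for $s\le r$. Equation (18) and Lemma 2(a) then give

$$\|m_i^{(r+1)}\|_\infty+\|m_i^{(r)}\|_\infty\le C\ell\sqrt\beta\,\bar h_r\le\bar h_r$$

for every node. Since $\Delta_i^{(r+1)}=m_i^{(r+1)}-m_i^{(r)}-E_i^{(r)}$, we get $\hat h_{r+1}\le2\bar h_r$. Together with (19), this proves (H1) for $r+1$.

**Step 5: Enough rows survive.** By (22) and (H2), the average probability over $\mathcal S_r$ that some node fires is at most $C\tilde w_{r-1}/(BH_r)$.

At a row where no node fires, (16) gives $|\Delta_0^{(r)}(j)|\le\delta|u(j)|+\beta^2\hat h_r\le C\tilde w_{r-1}$. Here we used $\delta u=\lambda_1^{-1}\sum_i\Delta_i^{(0)}$. The downlink therefore obeys the same probability bound. That bound is at least $c\beta$, so Chernoff's inequality yields

$$|\mathcal S_{r+1}|\ge\Big(1-\frac{C\tilde w_{r-1}}{BH_r}\Big)|\mathcal S_r|=(1-o(1))|\mathcal S_r|.\tag{25}$$

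Since $H_r$ is increasing and at most $1$,

$$\log\frac{|\mathcal S_0|}{|\mathcal S_{r+1}|}\le\frac CB\sum_{s=-1}^{r-1}\frac{w_s}{H_{s+1}}\le\frac CB\Big(1+\log\frac{H_r}{w_{-1}}\Big)=O(\sqrt\ell).$$

Thus $|\mathcal S_{r+1}|\ge J^{0.98}$.

Apply (21) to $T=\mathcal S_r$, with the signs of $\Delta_i^{(0)}+k_i^{(r)}$. Take $x$ to be one more than the constant in (20). A constant fraction of the rows then satisfy $|\Delta_i^{(0)}(j)+m_i^{(r+1)}(j)|\ge w_r$. By (25), almost all of them remain in $\mathcal S_{r+1}$. This proves (H4) for $r+1$.

For (H3), take $T=\{j:|E_i^{(r)}(j)|\le h_i^{(r)}/2\}$, so that $\mathbb E|T|\ge J/2$. Apply (21) with $x=2$ and the signs of $k_i^{(r)}-m_i^{(r)}-E_i^{(r)}$. By the rms bounds, all but $o(J)$ of the resulting rows satisfy

$$w_r\le|\Delta_i^{(r+1)}(j)|\le0.7h_i^{(r+1)}.$$

Since $w_r=o(h_i^{(r+1)})$, this proves (H3) with $c_2=\Phi(-4)^2/8$. The induction is complete.

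### C.3. Escape

By (19) and (H2), $H_{r+1}\ge(1+c\beta B)H_r$. If the induction ran for $R$ rounds without stopping, we would get $H_R\ge J^{-a-1}e^{c\ell^{3/2}}>1$. This contradicts (H1) and (H2). Hence some round $r<R$ has $\sqrt J\,\bar h_r\ge\beta^6$.

Consider the first such round. Given the past, $Y^{(r+1)}$ has independent entries, each within $I\hat h_r$ of its mean. By (H1)–(H3), their total variance $v$ is at least $cJ\beta^2\bar h_{r-1}^2$. By (17), this gives $v\ge c\beta^{14}$.

Moreover, $\mathbb E\|\Pi^\perp Y^{(r+1)}\|^2\ge v-I^2\hat h_r^2$ and $\ell\hat h_r=o(\sqrt v)$. Convex concentration gives $\|\Pi^\perp Y^{(r+1)}\|\ge\sqrt v/2$. Since $\nu_r\le2I$,

$$\operatorname{dist}(G^{(r+1)})\ge c\beta^7\ge\beta^8.\qquad∎$$
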